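\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\prob}{\mathrm{P}}

\begin{document}
\title[Path-Following Quantization with Finite Alphabets]{Path-Following Quantization with Finite Alphabets: A Counterexample and Sharp Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy path-following quantization (GPFQ) uses $m$ data samples to replace the $N$ weights of a neuron by letters of a finite alphabet. Its main guarantee for bounded random data, due to Zhang, Zhou, and Saab, gives a relative square error of order $m\log N/N$ for isotropic features. We show that this guarantee is false. On suitable i.i.d.\ isotropic features of unit norm, GPFQ gains at most a constant factor over plain rounding until $N$ is of order $m^2$. We determine the true worst-case error up to absolute constants, jointly in the width, the conditioning of the data, the spread of the feature norms, the unused range of the alphabet, and the failure probability. We also prove that no symmetric scalar rounding rule, deterministic or random, restores the guarantee with a fixed alphabet. To attain square error of order $m$, in units of the step size, at width $m^2$, GPFQ needs $\frac12\log_2m+O(1)$ bits per weight, and the best such rule needs $\frac12\log_2\log m+O(1)$. The guarantees for uniform, Bernoulli, and Gaussian cluster data survive. We prove them without their logarithmic factor and show that the cluster bound is then sharp.
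\end{abstract}
\maketitle

\section{Introduction}
Storing a trained neural network in floating point costs more memory and energy than many devices can spare. \emph{Post-training quantization} lowers this cost by replacing every weight with a letter from a small alphabet, without retraining. Given a neuron $w\in\R^N$ and a data matrix $X\in\R^{m\times N}$, the task is to find a quantized neuron $q$ with $Xq\approx Xw$.

One of the first methods with an error analysis was \emph{greedy path-following quantization} (GPFQ) \cite{LS}. Its guarantee for general bounded data is \cite[Theorem 3.1]{ZZS}. Suppose that the columns $X_t$ of $X$ are i.i.d., that $\|X_t\|\le r$, and that
\begin{equation}\label{eq:s}
\E\frac{\langle X_t,u\rangle^2}{\|X_t\|^2}\ge s^2\quad\text{for every unit vector }u\in\R^m.
\end{equation}
If the alphabet has step size $\delta$ and its range contains the weights, that theorem asserts
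\begin{equation}\label{eq:claim}
\prob\Bigl(\|Xw-Xq\|^2>\frac{r^2\delta^2}{s^2}\log N\Bigr)\le\frac1{N^2}\Bigl(2+\frac1{\sqrt{1-s^2}}\Bigr).
\end{equation}
For isotropic columns $s^2=1/m$, so the relative error should be small once $N\gg m\log m$. In this paper we find the best bound that these hypotheses allow. It can be polynomially larger than the one in \eqref{eq:claim}.

\subsection{Related Work}
Lybrand and Saab \cite{LS} analyzed GPFQ for Gaussian data and ternary alphabets. Zhang, Zhou, and Saab \cite{ZZS} stated \eqref{eq:claim}, together with analogues for Gaussian clusters and for two thresholded variants. (We use the numbering of their arXiv version.) Later guarantees concern modified algorithms. J.~Zhang and Saab \cite{SPFQ} use stochastic rounding. They obtain square error $O(r^2\delta^2m\log N)$ on arbitrary data with an infinite alphabet, and show that $O(\log\log N)$ bits suffice under further assumptions. H.~Zhang and Saab \cite{ZS}, adapting \cite{ALS}, reach one bit by damping the feedback by a logarithmic factor.

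On the negative side, Chee et al.\ \cite{QuIP} constructed an instance on which clipping makes OPTQ, a different algorithm, worse than plain rounding. A worst-case example for the range that OPTQ needs appears in \cite{ZZCS}. Saab, Zhang, and Zhang \cite{SZZ} use volume arguments to bound from below the error of entire classes of quantized representations. None of these results concerns GPFQ on random data, and we know of no earlier counterexample to \eqref{eq:claim}.

Some of our tools come from online vector balancing. Aru, Narayanan, Scott, and Venkatesan \cite{ANSV} bound greedy signed sums of i.i.d.\ vectors by a drift argument, with constants that depend on the distribution. Their Proposition 2.3 uses slightly tilted vectors to move the sum sideways along a rare input sequence. We also use tilted vectors, but our motion is typical and is driven by quantizer bias. The role of anti-concentration in such drift arguments is emphasized in \cite{BJSS}, and our drift lemma is a weighted form of Hajek's \cite{Hajek}. The bias of a quantizer with noisy input is a classical topic in the theory of dither \cite{GS}.

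\subsection{Contribution}
We prove three sets of results.

\textbf{1.} We determine the worst-case error of GPFQ under \eqref{eq:s}. Suppose that the column norms lie in $[r/\kappa,r]$ and that the alphabet extends at least $H-1$ steps beyond the weights. At failure probability $\eta$, the worst-case square error has order
\begin{equation}\label{eq:law}
r^2\delta^2\,\mathcal E,\qquad\text{where}\quad \mathcal E:=\min\Bigl\{N,\ \frac{\log(1/\eta)}{s^2}+\frac{\kappa^2}{s^4H^2}\Bigr\}.
\end{equation}
The constants are absolute, and the lower bound holds in every sufficiently large dimension (Theorem \ref{thm:main}). The last term is missing from \eqref{eq:claim}. For isotropic columns of equal norm and a fixed alphabet, it has order $m^2$. Moreover, hard data exist for typical neurons (Corollary \ref{cor:generic}).

\textbf{2.} We show that changing the scalar quantizer cannot remove this term. For every symmetric rounding rule with $2K+1$ levels, the worst-case mean square error on isotropic unit columns is at least $e^{-CK^2}\delta^2\min\{N,m^2\}$ (Theorem \ref{thm:rule}). This covers soft thresholding, hard thresholding, and stochastic rounding. In particular, the $\log\log N$ bits of \cite{SPFQ} are necessary within this class.

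\textbf{3.} We show that anti-concentration does remove the term. This recovers, up to constants, the bounds of \cite{ZZS} for uniform, Bernoulli, and Gaussian cluster data, with the logarithm added instead of multiplied. For clusters we prove a matching lower bound (Theorem \ref{thm:cluster}).

Our lower bounds are worst-case statements about path following, and the constants are not optimized. They do not contradict the experiments in \cite{ZZS}.

\section{Preliminaries}
\subsection{Notation}
The letters $C$ and $c$ stand for positive absolute constants, which may change between lines unless they carry a subscript. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and $\|\cdot\|$ is the Euclidean norm. A random unit vector $x\in\R^m$ is \emph{isotropic} if $\E xx^\top=I/m$. We write $\mathcal D_m(r,s,\kappa)$ for the set of laws on $\R^m$ that satisfy \eqref{eq:s} and $r/\kappa\le\|X_t\|\le r$ almost surely, where $\kappa\ge1$. Taking a trace shows that $s^2\le1/m$ is necessary.

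For an integer $K\ge1$, the alphabet is $\A=\{k\delta:k\in\mathbb Z,\ |k|\le K\}$, and $\Q(z)$ is a nearest element of $\A$ to $z$. Ties may be broken in any way that does not use later columns. For an integer $1\le H\le K$, we say that $w$ has \emph{headroom} $H$ if
\[
\|w\|_\infty\le(K-H+1)\delta.
\]
The hypothesis of \cite{ZZS} is the case $H=1$. By scaling, we take $\delta=1$ in all proofs, and $r=1$ when the columns have laws in $\mathcal D_m(r,s,\kappa)$.

\subsection{GPFQ}
Starting from $u_0=0$, the algorithm computes, for $t=1,\dots,N$,
\begin{equation}\label{eq:gpfq}
g_t=\frac{\langle X_t,u_{t-1}\rangle}{\|X_t\|^2},\qquad q_t=\Q(w_t+g_t),\qquad u_t=u_{t-1}+\varepsilon_tX_t,
\end{equation}
where $\varepsilon_t:=w_t-q_t$. Thus $u_N=Xw-Xq$, and $q_t$ is the letter that minimizes $\|u_t\|$. Let $\F_t$ be the $\sigma$-algebra generated by the first $t$ steps. We often use the following bound, valid for $\delta=1$:
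\begin{equation}\label{eq:Q}
|z-\Q(z)|\le\max\{1/2,\ |z|-K\}.
\end{equation}

\section{Sharp Error Bounds for GPFQ}
\subsection{Bounded Input Data}
We begin with the main theorem and then apply it to isotropic data.

\begin{theorem}[Bounded input data]\label{thm:main}
Let $0<s^2\le1/m$, $\kappa\ge1$, $1\le H\le K$, and $0<\eta\le1/3$, and let $\mathcal E$ be as in \eqref{eq:law}.

\noindent$(a)$ If the columns of $X$ are independent with laws in $\mathcal D_m(r,s,\kappa)$ and $w$ has headroom $H$, then
\[
\prob\bigl(\|Xw-Xq\|^2>16r^2\delta^2\mathcal E\bigr)\le\eta.
\]
$(b)$ There are absolute constants $c,m_0>0$ with the following property. Whenever $N\ge m\ge m_0$, there are a law in $\mathcal D_m(r,s,\kappa)$ and a neuron $w$ with headroom $H$ such that, for i.i.d.\ columns from this law,
\[
\prob\bigl(\|Xw-Xq\|^2\ge cr^2\delta^2\mathcal E\bigr)>\eta.
\]
\end{theorem}

\begin{proof}[Proof of part (a)]
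Lemma \ref{lem:step}(1) gives $\|u_N\|^2\le N/4$. By Lemma \ref{lem:step}(2), there are deterministic $\rho_t\in[0,1]$ with
\[
\|u_t\|^2-\|u_{t-1}\|^2\le\rho_tD_t,\qquad D_t:=1-\|X_t\|^2\min\{g_t^2,H|g_t|\}.
\]
Put $\theta=s^2/4$ and $L=4/s^2+16\kappa^2/(s^4H^2)$. We always have $e^{\theta D_t}\le e^\theta\le1+0.3s^2$.

Suppose that $\|u_{t-1}\|^2>L$, and let $\omega_t$ be the squared cosine of the angle between $X_t$ and $u_{t-1}$. Since $\sqrt{\omega_t}\ge\omega_t$,
\[
\|X_t\|^2\min\{g_t^2,H|g_t|\}\ge\omega_t\min\Bigl\{\|u_{t-1}\|^2,\frac{H\|u_{t-1}\|}{\kappa}\Bigr\}\ge\frac{\omega_t}{\theta}.
\]
Now \eqref{eq:s} and the inequality $e^{-x}\le1-0.6x$ on $[0,1]$ give
\[
\E(e^{\theta D_t}\mid\F_{t-1})\le(1+0.3s^2)(1-0.6s^2)\le1-s^2/4.
\]
Apply Lemma \ref{lem:drift} with $\gamma=s^2/4$. With probability at least $1-\eta$,
\[
\|u_N\|^2\le L+\frac4{s^2}\log\frac3\eta\le\frac{12}{s^2}\log\frac1\eta+\frac{16\kappa^2}{s^4H^2}.\qedhere
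\]
\end{proof}

We now describe the hard distributions. Put $n=m-1$, identify $\R^m$ with $\R^n\times\R$, and write $u_t=(v_t,R_t)$. Let $Y_t$ be independent and uniform on the unit sphere of $\R^n$. For $0\le\alpha\le m^{-1/2}$, set
\[
\beta=\sqrt{1-\alpha^2},\qquad p=\max\Bigl\{0,\frac{s^2-\alpha^2}{1-\alpha^2}\Bigr\}\le s^2,
\]
and let $\mathcal P_\alpha$ be the law of
\begin{equation}\label{eq:P}
X_t=\begin{cases}(\beta Y_t,\ \alpha)&\text{with probability }1-p\quad\text{(an \emph{ordinary} column)},\\(0,\ 1/\kappa)&\text{with probability }p\quad\text{(a \emph{spike})}.\end{cases}
\end{equation}
The matrix $\E(X_tX_t^\top/\|X_t\|^2)$ is diagonal and has trace one. Its last entry is $\max\{s^2,\alpha^2\}\le1/m$ and its other diagonal entries are equal. Hence $\mathcal P_\alpha\in\mathcal D_m(1,s,\kappa)$. When $s^2=1/m$ and $\kappa=1$, the columns are isotropic unit vectors.

The idea is as follows. The first $n$ coordinates feed approximately Gaussian noise of bounded variance into the quantizer. This noise does not remove the bias of rounding, so for a weight such as $1/4$ the error $\varepsilon_t$ has positive mean. As a result, $R_t$ grows at a rate of order $\alpha$. Ordinary columns barely see this growth until $R_t$ is of order $1/\alpha$. Spikes do see it, but the alphabet lets each of them remove at most $H/\kappa$. Taking $\alpha$ to be a large multiple of $s^2H/\kappa$ produces the last term of \eqref{eq:law}.

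Call an index $t$ \emph{active} if the fractional part of $|w_t|/\delta$ lies in $[1/8,3/8]$.

\begin{proposition}\label{prop:growth}
There are absolute constants $c_1\in(0,1/4]$, $c_2>0$, and $m_0\ge200$ for which the following holds. Let $m\ge m_0$, $T\ge m/16$, and $\alpha=c_1/\sqrt T$. Suppose that $w\in[K-H,K]^T$ has at least $T/5$ active indices. Draw the columns independently, from $\mathcal P_\alpha$ at active indices and from $\mathcal P_0$ elsewhere. Let $J$ be the set of positions of the spikes. On the event $|J|\le T/10$,
\[
\prob\bigl(R_T\ge c_2\sqrt T-H|J|/\kappa\ \big|\ J\bigr)\ge0.98.
\]
\end{proposition}

\begin{proof}
We condition on $J$ throughout. Let $I$ be the set of active indices outside $J$, so that $|I|\ge T/10$. For $t\in I$ we have $g_t=G_t+\alpha R_{t-1}$, where $G_t:=\beta\langle Y_t,v_{t-1}\rangle$.

We study a modified process in which, for $t\in I$, the term $\alpha R_{t-1}$ in $g_t$ is replaced by its nearest point $a_t$ in $[-b/4,b/4]$. The constant $b\in(0,1/4]$ is fixed in Step 2. Step 3 shows that the modification is unlikely to have any effect.

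\emph{Step 1: the first $n$ coordinates stay small.} For $t\in I$ we have $0\le w_t\le K-5/8$ and $|a_t|\le1/16$. So \eqref{eq:Q} gives $|\varepsilon_t+G_t|\le\max\{3/4,|G_t|-1/2\}$, and hence
\[
\|v_t\|^2-\|v_{t-1}\|^2\le(\varepsilon_t+G_t)^2-G_t^2\le1-|G_t|\le\tfrac14\bigl(\|2Y_t\|^2-|\langle2Y_t,v_{t-1}\rangle|\bigr).
\]
At the other ordinary columns, Lemma \ref{lem:step}(3) gives the last bound with $\frac12\dist(w_t,\A)$ in place of $\frac14$. Spikes leave $v_t$ unchanged. Lemma \ref{lem:small} and Remark \ref{rem:PZ}, applied with $Z_t=2Y_t$, $r=2$, and $a=n^{-1/2}$, yield
\begin{equation}\label{eq:v}
\E\|v_t\|^2\le C_1n,\qquad\prob(\|v_t\|^2>C_1n)\le e^{-n}.
\end{equation}
Here $C_1$ depends on neither $b$ nor $c_1$. For $t\in I$ we also have $|\varepsilon_t|\le|G_t|+1$, so $\E\varepsilon_t^2\le C_2:=2C_1+2$.

\emph{Step 2: the quantizer is biased.} Let $b$ be the constant of Lemma \ref{lem:bias} for $\tau_0=\sqrt{C_1}$. Fix $t\in I$, condition on $\F_{t-1}$, and put $x=w_t+a_t$. Then $x>0$, its fractional part lies in $[1/16,7/16]$, and $x+G_t$ is almost surely not a half-integer.

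Let $\lfloor z\rceil$ be the integer nearest to $z$ and let $\phi(z)=z-\lfloor z\rceil$. Off the half-integers, $h(z):=\lfloor z\rceil-\Q(z)$ is odd and nondecreasing. Since $G_t$ is symmetric,
\[
\E h(x+G_t)=\tfrac12\E\bigl(h(G_t+x)-h(G_t-x)\bigr)\ge0.
\]
We have $\varepsilon_t=-a_t+\phi(x+G_t)+h(x+G_t)$ and $\phi\ge-1/2$. Lemma \ref{lem:bias} therefore gives
\[
\E(\varepsilon_t\mid\F_{t-1})\ge\frac{3b}4-\mathbf 1\{\|v_{t-1}\|^2>C_1n\}.
\]
Let $M=\sum_{t\in I}(\varepsilon_t-\E(\varepsilon_t\mid\F_{t-1}))$, and let $W$ count the $t\in I$ with $\|v_{t-1}\|^2>C_1n$. Then $\sum_{t\in I}\varepsilon_t\ge3bT/40-|M|-W$. By orthogonality of martingale increments and \eqref{eq:v},
\[
\E(|M|+W)\le\sqrt{C_2T}+e^{-n}T\le bT/4000
\]
if $m_0$ is large. By Markov's inequality, $\sum_{t\in I}\varepsilon_t\ge bT/20$ with probability at least $0.99$.

\emph{Step 3: the last coordinate.} At a spike, $g_t=\kappa R_{t-1}$ and $\kappa R_t=g_t+\varepsilon_t$. By \eqref{eq:Q}, this implies $|R_t|\le\max\{1/2,|R_{t-1}|\}$. Consequently $\max_t|R_t|\le1/2+\alpha\sum_{t\in I}|\varepsilon_t|$, and
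\[
\E\bigl(\alpha\max_t|R_t|\bigr)\le c_1/2+c_1^2\sqrt{C_2}\le b/400
\]
if $c_1$ is small. So, with probability at least $0.99$, we have $\alpha|R_t|\le b/4$ for all $t$. On this event the modified process coincides with GPFQ.

Finally, $\varepsilon_t\ge w_t-K\ge-H$ at every step. On the intersection of the two events,
\[
R_T=\alpha\sum_{t\in I}\varepsilon_t+\frac1\kappa\sum_{t\in J}\varepsilon_t\ge\frac{bc_1}{20}\sqrt T-\frac{H|J|}\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $T=\max\{T_1,T_2\}$, where
\[
T_1=\min\Bigl\{N,\Bigl\lfloor\Bigl(\frac{c_2\kappa}{40s^2H}\Bigr)^2\Bigr\rfloor\Bigr\},\qquad T_2=\min\Bigl\{N,\Bigl\lfloor\frac{\log(1/\eta)}{4s^2}\Bigr\rfloor\Bigr\}.
\]
Then $T\ge\lfloor m/4\rfloor$ and $T\gtrsim\mathcal E$. Draw all columns from $\mathcal P_\alpha$ with $\alpha=c_1/\sqrt T$. Let the first $N-T$ weights be $0$ and the others be $K-H+1/4$. Then $u_{N-T}=0$, and Proposition \ref{prop:growth} applies to the last $T$ steps.

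If $T=T_1$, Markov's inequality gives $|J|\le20s^2T\le T/10$ with probability at least $0.95$. In that case $H|J|/\kappa\le c_2\sqrt T/2$. Hence $\|u_N\|\ge c_2\sqrt T/2$ with probability at least $0.93>\eta$.

If $T=T_2$, then $\prob(J=\emptyset)\ge(1-s^2)^T\ge e^{-2s^2T}\ge\sqrt\eta$. Hence $\|u_N\|\ge c_2\sqrt T$ with probability at least $0.98\sqrt\eta>\eta$.
\end{proof}

\subsubsection{Isotropic Data}
The lower bound does not require special weights. If the weights are drawn uniformly from $[-K\delta,K\delta]$, then about a quarter of the indices are active, so the next result applies to most neurons.

\begin{corollary}[Typical neurons]\label{cor:generic}
Let $m_0\le m\le N\le cm^2/K^2$. Suppose that $\|w\|_\infty\le K\delta$ and that at least $N/5$ indices are active. There are independent isotropic unit columns for which, with probability at least $0.9$,
\[
\|Xw-Xq\|^2\gtrsim\delta^2N\qquad\text{and}\qquad\frac{\|Xw-Xq\|^2}{\|Xw\|^2}\gtrsim\frac1{K^2}.
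\]
On the same data, plain rounding satisfies $\E\|Xw-X\Q(w)\|^2\le\frac54\delta^2N$. If all weights are positive and all indices are active, the columns are i.i.d.
\end{corollary}

\begin{proof}
Negating both $w_t$ and $X_t$ affects the sequence $u_t$ only through tie-breaking, so we may assume $w\ge0$. Apply Proposition \ref{prop:growth} with $T=N$, $H=K$, $\kappa=1$, and $s^2=1/m$. As in the case $T=T_1$ above, $\|u_N\|\ge c_2\sqrt N/2$ with probability at least $0.93$.

Since $\|\E X_t\|\le\alpha+1/m\le2/\sqrt N$, every fixed $z\in\R^N$ satisfies
\[
\E\|Xz\|^2\le\|z\|^2+\|\E Xz\|^2\le5N\|z\|_\infty^2.
\]
Taking $z=w$ and using Markov's inequality bounds the relative error. Taking $z=w-\Q(w)$ gives the statement about plain rounding.
\end{proof}

\begin{remark}[Failure of \eqref{eq:claim}]
Take $K=1$, $w_t=\delta/4$ for all $t$, and $N=\lfloor cm^2\rfloor$. The square error is at least of order $\delta^2m^2$ with probability $0.9$, whereas \eqref{eq:claim} predicts $O(\delta^2m\log m)$. Moreover, \eqref{eq:claim} places no restriction on $\kappa$. By Theorem \ref{thm:main}(b), its hypotheses allow square error of order $\delta^2N$ even with $m$, $r$, and $s$ fixed.

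The gap is in \cite[Lemma A.5(1)]{ZZS}. There $e^{\theta\|u_t\|^2}$ is bounded by one of two expressions, according to whether the quantizer saturates, and its expectation is then bounded by the larger of the two expectations. This step is invalid, because saturation is a random event that depends on $X_t$. In \eqref{eq:P}, the quantizer saturates on the very columns that were supposed to reduce $R_t$.
\end{remark}

\subsubsection{Uniform and Bernoulli Data}
Suppose that the columns are independent and uniform on the ball of radius $r$, or on $\{\pm1\}^m$ with $r=\sqrt m$. By Lemma \ref{lem:step}(3) and Remark \ref{rem:PZ}, Lemma \ref{lem:small} applies with $Z_t=X_t$ and $a=r/(2\sqrt{m+2})$. Thus, whenever $\|w\|_\infty\le K\delta$, with probability at least $1-\eta$,
\[
\|Xw-Xq\|^2\lesssim r^2\delta^2\bigl(m+\log(1/\eta)\bigr).
\]
For these two examples of \cite{ZZS}, the factor $m\log N$ therefore improves to $m+\log N$.

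\subsection{Gaussian Clusters}
In the cluster model of \cite{ZZS}, the rows of $X$ are independent, and equally many are drawn from each of the laws $\mathcal N(z^{(i)},\sigma^2I_N)$, $1\le i\le d$. Suppose that
\begin{equation}\label{eq:Lambda}
1+\sigma^{-2}\max_i\|z^{(i)}\|_\infty^2\le\Lambda.
\end{equation}
Theorem 3.2 of \cite{ZZS} states a bound of order $\sigma^2\delta^2m^2\Lambda^2\log N$, and its proof uses the lemma discussed above. The bound is nevertheless true, and only its logarithm can be removed.

\begin{theorem}[Gaussian clusters]\label{thm:cluster}
$(a)$ If \eqref{eq:Lambda} holds and $\|w\|_\infty\le K\delta$, then with probability at least $1-\eta$,
\[
\|Xw-Xq\|^2\lesssim\sigma^2\delta^2m\Lambda\bigl(m\Lambda+\log(1/\eta)\bigr).
\]
$(b)$ Let $K=1$, let $m$ be even, let $\Lambda$ exceed a suitable absolute constant, and let $N\ge m\Lambda$. There are two centers satisfying \eqref{eq:Lambda} and a neuron with $\|w\|_\infty\le\delta/8$ such that
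\[
\E\|Xw-Xq\|^2\gtrsim\sigma^2\delta^2m^2\Lambda^2.
\]
\end{theorem}
We prove this theorem in Appendix \ref{app:cluster}.

\section{Other Rounding Rules and Their Error}
The proof of Proposition \ref{prop:growth} exploits the bias of $\Q$, which suggests using a different scalar quantizer. A \emph{rule of size $K$} is a measurable, possibly random, map $\mathcal T$ from $\R$ to a fixed set $\mathcal B\subset[-K\delta,K\delta]$ with at most $2K+1$ elements. The letters need not be equally spaced. The rule is \emph{symmetric} if $\E\mathcal T(-z)=-\E\mathcal T(z)$ for almost every $z$. We run \eqref{eq:gpfq} with
\begin{equation}\label{eq:rule}
q_t=\mathcal T(w_t+g_t),
\end{equation}
using fresh randomness at each step. Examples are $\Q$, the soft-thresholded rule of \cite{ZZS}, its hard-thresholded rule (after enlarging $K$), and the clipped stochastic rounding of \cite{SPFQ}.

\begin{theorem}[Arbitrary symmetric rules]\label{thm:rule}
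There is an absolute constant $C$ with the following property. For every $N\ge m\ge C$ and every symmetric rule of size $K$, there are i.i.d.\ isotropic unit columns and a neuron with $\|w\|_\infty\le K\delta/2$ for which \eqref{eq:rule} satisfies
\[
\E\|Xw-Xq\|^2\ge e^{-CK^2}\delta^2\min\{N,m^2\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:rule}. It rests on the fact that a bounded function, once smoothed by a Gaussian, cannot be very close to the identity on a large set. The theorem also refutes the sparse analogue of \eqref{eq:claim}, namely \cite[Theorem 4.1]{ZZS}. Indeed, for a fixed alphabet with $K\ge2$ and a fixed threshold, that statement and the trivial bound $\|u_N\|=O(N)$ would give mean square error $O(m\log m)$ at $N=m^2$.

We can now locate the alphabet size at which the quadratic term disappears.

\begin{corollary}[Number of levels]\label{cor:bits}
Let $m$ be large and $N=m^2$. Consider the supremum of $\delta^{-2}\E\|Xw-Xq\|^2$ over i.i.d.\ isotropic unit columns and neurons with $\|w\|_\infty\le K\delta/2$.
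\begin{enumerate}
\item For GPFQ it has order $m+m^2/K^2$. It is therefore $O(m)$ exactly when $K\gtrsim\sqrt m$.
\item For every symmetric rule of size $K\le c\sqrt{\log m}$, it is at least $m^{3/2}$.
\item For clipped stochastic rounding with $K\ge C\sqrt{\log m}$, it is at most $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bound in (1), integrate Theorem \ref{thm:main}(a) with $H=\lfloor K/2\rfloor+1$. For the lower bound, use part (b) with $H=K$ and $\eta=1/3$; its weights are $0$ and $\delta/4$. Part (2) follows from Theorem \ref{thm:rule}.

Part (3) is essentially due to \cite{SPFQ}, and we recall the argument. Condition on $X$ and first round, without bias, to the two adjacent points of $\mathbb Z$. Then $u_t=(I-X_tX_t^\top)u_{t-1}+\xi_tX_t$, where $\xi_t$ is conditionally centered and lies in an interval of length one. Hoeffding's lemma and induction give $\E e^{\langle y,u_t\rangle}\le e^{\|y\|^2/8}$ for all $y$. Hence $\E\|u_N\|^2\le m/4$ and $\prob(|g_t|>K/2)\le2e^{-K^2/2}$. Clipping changes nothing unless some $|g_t|$ exceeds $K/2$. So the clipped process has mean square error at most $m/4+2Ne^{-K^2/2}(2KN)^2\le m$.
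\end{proof}

\begin{remark}[Choosing the range]
Fix $K$, take $N\ge m^2$ isotropic unit columns, and let $\|w\|_\infty\le1$. By Theorem \ref{thm:main}, the tightest range $K\delta=1$ has worst-case mean square error of order $m^2/K^2$. The range $K\delta=2$ gives $m/K^2+m^2/K^4$. Doubling the step size thus improves the worst case by a factor of order $\min\{m,K^2\}$, although \eqref{eq:claim} favors the tightest range.
\end{remark}

\appendix
\section{Auxiliary Lemmata}
\begin{lemma}\label{lem:step}
Let $\delta=1$ and $|w_t|\le K-H+1$. For any $u_{t-1}$, the increment $\Delta_t=\|u_t\|^2-\|u_{t-1}\|^2$ in \eqref{eq:gpfq} satisfies the following bounds.
\begin{enumerate}
\item $\Delta_t\le\|X_t\|^2/4$.
\item $\Delta_t\le\rho_t\|X_t\|^2(1-\min\{g_t^2,H|g_t|\})$, where $\rho_t\in[0,1]$ depends only on $w_t$ and $H$.
\item $\Delta_t\le2\dist(w_t,\A)\,(\|X_t\|^2-|\langle X_t,u_{t-1}\rangle|)$.
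\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $t$ and put $F=\Delta/\|X\|^2=(\varepsilon+g)^2-g^2$. By \eqref{eq:Q},
\begin{equation}\label{eq:res}
|\varepsilon+g|\le\max\{1/2,\ |g|-H+1\},
\end{equation}
which gives (1).

For (3), note that $F$ is the minimum of $x^2+2xg$ over the candidates $x\in w-\A$. Let $d=\dist(w,\A)\le1/2$. If $d=0$, then $F\le0$. Otherwise the two letters adjacent to $w$ give candidates of opposite signs, with absolute values $d$ and $1-d$. Averaging over them with weights $1-d$ and $d$ shows that $F\le d(1-d)$. This is at most $2d(1-|g|)$ if $|g|\le1/2$. If $|g|>1/2$, take the candidate whose sign is opposite to that of $g$. Its absolute value $\ell$ lies in $[d,1]$, so $F\le\ell(\ell-2|g|)\le d(1-2|g|)$. This proves (3).

For $H=1$, part (2) follows from (3) with $\rho=2d$. For $H\ge2$, \eqref{eq:res} shows that either $F\le1/4-g^2$, or else $|g|>H-1$ and
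\[
F\le(H-1)^2-2(H-1)|g|\le-H|g|/2.
\]
In both cases (2) holds with $\rho=1/2$.
\end{proof}

The factor in (3) handles weights near the ends of the alphabet. Such weights may remove very little error, but they also create proportionally little. The next lemma is insensitive to this factor.

\begin{lemma}\label{lem:drift}
Let $V_t,D_t$ be adapted, with $V_0=0$ and $V_t-V_{t-1}\le\rho_tD_t$ for deterministic $\rho_t\in[0,1]$. Let $\theta,L>0$ and $0<\gamma\le1$. Suppose that $\E(e^{\theta D_t}\mid\F_{t-1})$ is always at most $1+2\gamma$, and is at most $1-\gamma$ when $V_{t-1}>L$. Then, for every $t$ and $\eta\in(0,1)$,
\[
\prob\bigl(V_t>L+\theta^{-1}\log(3/\eta)\bigr)\le\eta.
\]
\end{lemma}

\begin{proof}
By convexity, $e^{\rho x}\le1-\rho+\rho e^x$ for $\rho\in[0,1]$. Treating the cases $V_{t-1}>L$ and $V_{t-1}\le L$ separately, we obtain
\[
\E(e^{\theta V_t}\mid\F_{t-1})\le(1-\rho_t\gamma)e^{\theta V_{t-1}}+3\rho_t\gamma e^{\theta L}.
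\]
Induction gives $\E e^{\theta V_t}\le3e^{\theta L}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Let $v_t,Z_t$ be adapted random vectors, with $v_0=0$ and $Z_t$ independent of $\F_{t-1}$. Suppose that, for deterministic $\rho_t\in[0,1]$,
\[
\|v_t\|^2-\|v_{t-1}\|^2\le\rho_t\bigl(\|Z_t\|^2-|\langle Z_t,v_{t-1}\rangle|\bigr).
\]
If $\E e^{\|Z_t\|^2/r^2}\le3$ and $\prob(|\langle Z_t,u\rangle|\ge a)\ge1/6$ for all $t$ and all unit vectors $u$, then
\[
\prob\bigl(\|v_t\|^2>900r^4/a^2+30r^2\log(3/\eta)\bigr)\le\eta.
\]
\end{lemma}

\begin{proof}
Put $D_t=\|Z_t\|^2-|\langle Z_t,v_{t-1}\rangle|$ and $\theta=1/(30r^2)$. By convexity, $\E e^{\theta\|Z_t\|^2}\le1+2/30$. If $\|v_{t-1}\|>1/(\theta a)$, then
\[
\E(e^{-\theta|\langle Z_t,v_{t-1}\rangle|}\mid\F_{t-1})\le1-(1-e^{-1})/6\le9/10.
\]
Since $e^{x-y}\le e^x-1+e^{-y}$ for $x,y\ge0$, in this case $\E(e^{\theta D_t}\mid\F_{t-1})\le1-1/30$. Apply Lemma \ref{lem:drift} with $\gamma=1/30$ and $L=(\theta a)^{-2}$.
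\end{proof}

\begin{remark}\label{rem:PZ}
If $\E\xi^4\le3(\E\xi^2)^2$, the Paley--Zygmund inequality gives $\prob(|\xi|\ge\frac12(\E\xi^2)^{1/2})\ge3/16$. The moment condition holds for every linear functional of a uniform point on a centered sphere, a centered ball, or $\{\pm1\}^m$.
\end{remark}

From now on $Z$ is a standard normal variable and $Y$ is uniform on the unit sphere of $\R^n$. By a theorem of Diaconis and Freedman \cite{DF}, for $n\ge5$ and every unit vector $u$, the total variation distance satisfies
\begin{equation}\label{eq:DF}
d_{\mathrm{TV}}\bigl(\sqrt n\langle Y,u\rangle,\ Z\bigr)\le8/(n-4).
\end{equation}

\begin{lemma}\label{lem:bias}
Let $\phi(z)=z-\lfloor z\rceil$. For every $\tau_0>0$ there are $b\in(0,1/4]$ and $n_0$ such that $\E\phi(x+\langle Y,y\rangle)\ge b$ whenever $n\ge n_0$, $x\in\mathbb Z+[1/16,7/16]$, and $\|y\|\le\tau_0\sqrt n$.
\end{lemma}

\begin{proof}
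By periodicity we may assume $x\in[1/16,7/16]$. Let $\varphi_\tau$ be the density of $\tau Z$ for $\tau>0$. Since $\phi$ is odd and has period one,
\[
\E\phi(x+\tau Z)=\int_0^{1/2}z\sum_{k\in\mathbb Z}\bigl(\varphi_\tau(z-x+k)-\varphi_\tau(z+x+k)\bigr)\,dz.
\]
By the reflection principle, the sum is the transition density of Brownian motion killed on leaving $(0,1/2)$. The integral is therefore positive. At $\tau=0$ the expectation equals $x>0$. It is continuous on the compact set $[1/16,7/16]\times[0,\tau_0]$, so it has a positive minimum there. The claim follows from \eqref{eq:DF}.
\end{proof}

\section{Error Analysis for Gaussian Clusters}\label{app:cluster}
We take $\sigma=\delta=1$. The columns are $X_t=\mu_t+G_t$, where the $G_t$ are independent standard Gaussian vectors and $\|\mu_t\|^2\le m\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:cluster}(a)]
For a unit vector $u$, the variable $\langle X_t,u\rangle$ is normal with variance one, so $\prob(|\langle X_t,u\rangle|\ge1/2)\ge1/2$. With $r^2=8m\Lambda$,
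\[
\E e^{\|X_t\|^2/r^2}\le e^{1/4}\,\E e^{\|G_t\|^2/(4m)}=e^{1/4}\Bigl(1-\frac1{2m}\Bigr)^{-m/2}<3.
\]
Now apply Lemma \ref{lem:step}(3) and Lemma \ref{lem:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}(b)]
Let $f_1$ have all entries equal to $m^{-1/2}$. Let $f_0$ equal $m^{-1/2}$ on the first cluster and $-m^{-1/2}$ on the second. These vectors are orthonormal. Put $L=\frac12\sqrt{m(\Lambda-1)}$ and $T=2\lfloor\gamma L^2\rfloor\le N$, where $\gamma$ is a small absolute constant. Initial zero weights leave the error at zero, so it suffices to construct $T$ steps. Set
\[
(w_t,\mu_t)=\begin{cases}(1/8,\ Lf_1+64f_0)&\text{if $t$ is odd},\\(0,\ Lf_1/4)&\text{if $t$ is even}.\end{cases}
\]
For large $\Lambda$ we have $L\ge64$, so the entries of $\mu_t$ are at most $2L/\sqrt m$ in absolute value and \eqref{eq:Lambda} holds.

Write $X_t/L=\ell_tf_1+\zeta_t$, where $\ell_t=1$ for odd $t$ and $\ell_t=1/4$ for even $t$. Put $y_t=\langle u_t,f_1\rangle/L$ and $\xi_t=\langle\zeta_t,u_{t-1}\rangle/L$. Then
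\[
g_t=\frac{\ell_ty_{t-1}+\xi_t}{\|\ell_tf_1+\zeta_t\|^2},\qquad y_t=y_{t-1}+\varepsilon_t(\ell_t+\langle\zeta_t,f_1\rangle),\qquad|\varepsilon_t|\le\frac98.
\]
We have $\E\|\zeta_t\|^2\lesssim1/\Lambda$. By Lemma \ref{lem:step}(1), $\E\xi_t^2\lesssim L^{-4}\E\|u_{t-1}\|^2\lesssim T/L^2\lesssim\gamma$.

Call a pair of steps $(2j-1,2j)$ \emph{good} if $\|\zeta_t\|,|\xi_t|\le c_0$ at both steps, where $c_0$ is a small absolute constant. In a good pair, the two values of $y_{t-1}$ at which $q_t$ changes are within $O(c_0)$ of $(\pm1/2-w_t)\ell_t$. We can therefore fix $c_0$ so that, at both steps of a good pair,
\[
|y_t|\le\min_{q\in\{0,\pm1\}}|y_{t-1}+(w_t-q)\ell_t|+1/32,
\]
and so that $q_{2j-1}=0$ if $|y_{2j-2}|\le1/4$. Applying the displayed bound twice gives
\[
|y_{2j}|\le\max\{5/32,\ |y_{2j-2}|-1/16\}.
\]

Consider the potential $\max\{|y_{2j}|-3/16,0\}$, which starts at zero. A good pair never increases it, and a good pair with $q_{2j-1}\ne0$ decreases it by at least $1/16$. Any other pair increases it by at most $2(1+\|\zeta_{2j-1}\|+\|\zeta_{2j}\|)$. Each pair fails to be good with probability $O(\gamma+1/\Lambda)$. By the Cauchy--Schwarz inequality, the expected number of odd $t$ with $q_t\ne0$ is thus $O(T\sqrt{\gamma+1/\Lambda})$. This is at most $T/32$ if $\gamma$ is small and $\Lambda$ is large. Consequently,
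\[
\E\langle u_T,f_0\rangle=64\sum_{t\text{ odd}}\E\varepsilon_t+\sum_{t=1}^T\E\bigl(\varepsilon_t\langle G_t,f_0\rangle\bigr)\ge64\Bigl(\frac T{16}-\frac T{32}\Bigr)-\frac98\sqrt{\frac2\pi}\,T\ge T.
\]
Hence $\E\|u_T\|^2\ge T^2\gtrsim m^2\Lambda^2$.
\end{proof}

\section{Error Analysis for General Rounding Rules}\label{app:rule}
Let $\delta=1$ and $f(z)=\E\mathcal T(z)$, so that $|f|\le K$. We choose all weights from the compact symmetric set
\[
S=\{x:\ |x|\le K/2,\ \dist(x,\mathcal B\cup-\mathcal B)\ge1/24\}.
\]
Its Lebesgue measure is at least $K-2(2K+1)/12\ge K/2$. For such weights, $1/24\le|\varepsilon_t|\le2K$. The columns are i.i.d.\ from $\mathcal P_\alpha$ with $s^2=1/m$ and $\kappa=1$. They are isotropic unit vectors, and $p\le1/m$.

The first lemma shows that every rule generates noise. The second shows that this noise makes every rule biased.

\begin{lemma}\label{lem:noise}
There is an absolute constant $\tau_1\in(0,1]$ such that, for large $m$, every $\alpha\le m^{-1/2}$, all weights in $S$, and all $t\ge m/4$,
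\[
\prob(\beta\|v_t\|<\tau_1\sqrt n)\le C/m.
\]
\end{lemma}

\begin{proof}
Let $\omega_j=\langle Y_j,v_{j-1}/\|v_{j-1}\|\rangle^2$, using a fixed unit vector if $v_{j-1}=0$. By rotation invariance the $\omega_j$ are i.i.d., with $\E\omega_j=1/n$ and $\E\omega_j^2\le3/n^2$. At an ordinary column,
\[
\|v_j\|^2\ge\|v_{j-1}\|^2-2\langle Y_j,v_{j-1}\rangle^2+\tfrac12\beta^2\varepsilon_j^2\ge(1-2\omega_j)\|v_{j-1}\|^2+c.
\]
At a spike, $v_j=v_{j-1}$.

Consider the last $\ell=\lfloor m/4\rfloor$ steps up to time $t$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/m)$ at least half of these steps are ordinary, their $\omega_j$ sum to at most one, and none of their $\omega_j$ exceeds $1/4$. On this event the product of the factors $1-2\omega_j$ is at least $e^{-4}$. Iterating the inequality gives $\|v_t\|^2\ge ce^{-4}\ell/2$.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $k=\lceil100K^2/\tau_1^2\rceil$ and $b=\frac12(12e)^{-k}$. Let $\tau\ge\tau_1$ be a random variable independent of $Z$, and put $B(x)=x-\E f(x+\tau Z)$. Then $\max_SB\ge b$ and $\min_SB\le-b$.
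\end{lemma}

\begin{proof}
The function $B$ is odd and $S$ is symmetric, so it suffices to prove $\max_S|B|\ge b$. The $j$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{j!}$. Differentiating the Gaussian density therefore gives, for every fixed $\tau\ge\tau_1$,
\begin{equation}\label{eq:derivative}
\Bigl|\frac{d^j}{dx^j}\E f(x+\tau Z)\Bigr|\le K\tau_1^{-j}\sqrt{j!}.
\end{equation}
Since $k\ge2$, averaging over $\tau$ gives $|B^{(k)}|\le K\tau_1^{-k}\sqrt{k!}$.

Because $S$ has measure at least $K/2$, it contains points $x_1<\dots<x_k$ whose gaps are at least $K/(2k)$. Let $P$ be the polynomial of degree less than $k$ that interpolates $B$ at these points. Each of them is within $3K$ of $2K$. The interpolation remainder formula gives
\[
|B(2K)-P(2K)|\le\frac{K(3K/\tau_1)^k}{\sqrt{k!}}\le K\Bigl(\frac{9eK^2}{\tau_1^2k}\Bigr)^{k/2}\le\frac K2.
\]
On the other hand, $B(2K)\ge K$ because $|f|\le K$. By Lagrange's formula,
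\[
\frac12\le|P(2K)|\le\max_S|B|\sum_{i=1}^k\frac{(6k)^{k-1}}{(i-1)!\,(k-i)!}=\max_S|B|\,\frac{(12k)^{k-1}}{(k-1)!}\le(12e)^k\max_S|B|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
For $t-1\ge m/4$, let $B_t$ be the function of Lemma \ref{lem:analytic} for
\[
\tau=\max\{\tau_1,\ \beta\|v_{t-1}\|/\sqrt n\}.
\]
It is a deterministic function, and it depends on the weights only through $w_1,\dots,w_{t-1}$. The mean of $\varepsilon_t$, given that $X_t$ is ordinary, is
\[
\bar\varepsilon_t=w_t-\E f\bigl(w_t+\alpha R_{t-1}+\beta\langle Y_t,v_{t-1}\rangle\bigr).
\]
We make three replacements in this expression. First, by \eqref{eq:DF}, replacing $\langle Y_t,v_{t-1}\rangle$ with $\|v_{t-1}\|Z/\sqrt n$ costs $O(K/m)$. Next, by Lemma \ref{lem:noise}, replacing $\beta\|v_{t-1}\|/\sqrt n$ with $\tau$ costs $O(K/m)$. Finally, by \eqref{eq:derivative} with $j=1$, deleting $\alpha R_{t-1}$ costs at most $K\alpha\E|R_{t-1}|/\tau_1$. So there is an absolute constant $C_3\ge1$ with
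\begin{equation}\label{eq:approx}
|\bar\varepsilon_t-B_t(w_t)|\le C_3K\bigl(1/m+\alpha\E|R_{t-1}|\bigr).
\end{equation}

Let $b$ be as in Lemma \ref{lem:analytic} and put $\gamma=b/(100C_3K^2)$. Both $b$ and $\gamma$ are at least $e^{-CK^2}$. If $m<\gamma^{-3}$, take $\alpha=0$ and any weights in $S$. Lemma \ref{lem:noise} then gives $\E\|u_N\|^2\gtrsim m\ge\gamma^3m^2$, as required.

Now suppose that $m\ge\gamma^{-3}$, and set
\[
T=\lfloor\min\{N/2,\gamma^3m^2\}\rfloor,\qquad\alpha=\sqrt{\gamma/T},\qquad t_0=N-T.
\]
Then $T\ge m/4$ and $t_0\ge m/2$. Also $\alpha^2\le1/m$ and $1/m\le\gamma\alpha$. Choose $w_1,\dots,w_{t_0}\in S$ arbitrarily. For any choice of the remaining weights in $S$,
\[
\E|R_t-R_{t-1}|\le2K(\alpha+1/m)\le4K\alpha.
\]
We distinguish two cases.

If $\E|R_{t_0}|\ge8K\alpha T$, then any such choice gives $\E|R_N|\ge4K\alpha T$.

Otherwise, $\E|R_t|\le12K\alpha T$ for $t_0\le t\le N$. The right side of \eqref{eq:approx} is then at most $13C_3K^2\gamma\le b/4$ for all $t>t_0$. Choose $\chi\in\{\pm1\}$ with $\chi\E R_{t_0}\ge0$. For $t=t_0+1,\dots,N$ in turn, use Lemma \ref{lem:analytic} to pick $w_t\in S$ with $\chi B_t(w_t)\ge b$. These choices do not depend on the realized data. We obtain
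\[
\chi\E(R_t-R_{t-1})\ge(1-p)\frac{3b\alpha}4-2Kp\ge\frac{b\alpha}2-2K\gamma\alpha\ge\frac{b\alpha}4,
\]
and hence $\chi\E R_N\ge b\alpha T/4$.

In both cases,
\[
\E\|u_N\|^2\ge(\E|R_N|)^2\ge\frac{b^2\gamma T}{16}\ge e^{-CK^2}\min\{N,m^2\}.\qedhere
\]
\end{proof}

\end{document}
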